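\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{The Generalized Halting Probability at Complex\\
Arguments and the Blaschke Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tadaki proved that $\Omega^D=\sum_p 2^{-\abs{p}/D}$, summed over the halting
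programs of an optimal computer $U$, has degree of randomness $D$ for every
computable $D\in(0,1]$. We study how far this extends to the series
$\sum_p (w/2)^{\abs{p}}$ on $0<\abs{w}\le 1$, where the terms can cancel.
The points of any computable sequence obey a dichotomy. Either, for every
optimal $U$, finitely many of the values at these points jointly solve the
halting problem at Tadaki's rate, or, for some optimal $U$, all of the values
are computable. In the open disc the second case occurs exactly when the points
are zeros of a nonzero power series with nonnegative summable coefficients.
On any open radius other than the positive one, this is the Blaschke condition.
For example, some optimal computer makes
$\sum_p(-1)^{\abs{p}}2^{-\abs{p}/D}$ computable at all $D=1-1/n^2$, and none
does so at all $D=1-1/n$ ($n\ge 2$). For each fixed optimal $U$, the computable
points of the open disc with computable values satisfy the Blaschke condition.
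Moreover, the computable points with $\abs{w}\le r<1$ at which the upper
compression rate falls short of Tadaki's rate by a fixed factor lie in a closed
set of Hausdorff dimension less than one.
\end{abstract}

\textbf{Key words\/}:
algorithmic information theory, Chaitin's $\Omega$, partial randomness,
Blaschke condition, power sums, Hausdorff dimension.

\medskip

\textbf{2020 Mathematics Subject Classification}:
Primary 68Q30; Secondary 03D32, 30J10, 28A78.

\section{Introduction}

An optimal computer $U$ is a universal algorithm whose halting programs $p$ form
a prefix-free set. Chaitin \cite{Chaitin} showed that its halting probability
$\Omega=\sum_p2^{-\abs{p}}$ is random. Tadaki \cite{Tadaki02} introduced
$\Omega^D=\sum_p2^{-\abs{p}/D}$ and proved the following for computable
$D\in(0,1]$. From $n$ bits of $\Omega^D$ one can decide which programs of size
at most $Dn$ halt, and the Kolmogorov complexity of these bits lies between
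$Dn-O(1)$ and $Dn+o(n)$. For $D<1$ he obtained the same bounds for all
derivatives of $\Omega^D$.

These results have been developed in several directions. In \cite{Tadaki08} and
\cite{Tadaki09}, $D$ is read as a temperature, and similar bounds are proved for
other thermodynamic quantities and for certain temperatures themselves. Related
zeta functions and partition functions are treated in \cite{CS} and \cite{BS}.
The lower bounds in this line of work rest on positivity: when a partial sum is
close to the limit, no large term can be missing. The closest work on sums with
signs is that of Barmpalias and Lewis-Pye \cite{BL}, continued by Miller
\cite{Miller}. It decides when a difference of two halting probabilities is
random, and thus concerns the case $D=1$. We know of no earlier result on the
degree of randomness of $\Omega^D$ at complex arguments.

In this paper we consider the power series
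\[
  \Omega_U(w)=\sum_{p\in\Dom U}(w/2)^{\abs{p}}\qquad(\abs{w}\le1),
\]
whose values on $(0,1]$ are the numbers $\Omega^D$. The expected degree of
randomness at $w$ is the number $D(w)$ with $\abs{w}/2=2^{-1/D(w)}$. The upper
bound carries over unchanged, but the lower bound does not. If each program $p$
is replaced by the three programs $00p$, $01p0$, and $01p1$, then the computer
remains optimal and the series acquires a factor $1+w$. The question is how much
cancellation an optimal computer can produce.

We attach to each set $E$ of points a number $\kappa(E)\in[1,\infty]$, its
cancellation cost, which is defined by means of polynomials alone. Our main
result, Theorem \ref{main}, applies when $E$ is listed by a computable sequence.
If $\kappa(E)<\infty$, then some optimal computer has computable values at all
points of $E$. If $\kappa(E)=\infty$, then for every optimal computer there are
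finitely many $w\in E$ whose values, each taken to $m/D(w)$ digits, solve the
halting problem up to size $m-O(1)$. There is no intermediate case. The theorem
also covers derivatives, with an error of $O(\log m)$.

On an open radius other than the positive one, $\kappa(E)$ is finite exactly
when $\sum_{w\in E}(1-\abs{w})<\infty$. We thus obtain an analogue of the
M\"untz--Sz\'asz theorem. For a computable sequence of distinct $D_n\in(0,1)$,
the alternating sums $\sum_p(-1)^{\abs{p}}2^{-\abs{p}/D_n}$ can all be computable
for one optimal computer if and only if $\sum_n(1-D_n)<\infty$. On the unit
circle the answer depends on arithmetic instead: all roots of unity other than
$1$ together have infinite cost, while a dense set of them has finite cost.

We next fix an optimal $U$ and consider arbitrary points of the open disc. The
computable points with computable values have finite cost, and so satisfy the
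Blaschke condition. We also prove a lower bound at single points. For
$\sigma<1$ and $r<1$, the computable $w$ with $0<\abs{w}\le r$ at which
$\Omega_U(w)$ is $\sigma D(w)$-compressible lie in a closed set of Hausdorff
dimension at most $D(r)$. An example shows that this fails if the upper
compression rate is replaced by the lower one.

The main tool is a substitute for positivity. Call a stretch of the enumeration
of $\Dom U$ a loop if its terms nearly cancel. When cancellation is costly, a
loop weighs much more than its shortest program. We show that this weight can be
collected without double counting, although loops of different scales overlap.
It then pays for a short description of the end of each loop in a suitable
family. By optimality, each of these loops is followed by a program shorter than
all of its own, and so no tail of the enumeration can cancel. The device of
forcing an optimal computer to respond to an enumeration is in the spirit of
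\cite{KS} and \cite{BL}.

Section 2 fixes notation. Section 3 gives the basic estimates for $\Omega_U(w)$.
The cancellation cost and the dichotomy occupy Section 4, and Section 5 deals
with a fixed computer. Three longer proofs are placed in the Appendix.

\section{Preliminary definitions}

Our terminology follows \cite{Chaitin} and \cite{Tadaki02}. We write
$\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$, and $\log$ has base two.
``Recursively enumerable'' is abbreviated to ``r.e.'' Finite objects are
identified with finite binary sequences. A complex number is called rational, or
computable, if its real and imaginary parts are so.

A \emph{computer} is a partial recursive function $V$ on finite binary sequences
whose domain $\Dom V$ is prefix-free. Let $H_V(x)=\min\{\abs{p}\mid V(p)=x\}$.
A computer $U$ is \emph{optimal} if $H_U\le H_V+O(1)$ for every computer $V$.
The Kolmogorov complexity $H$ is $H_U$ for one such $U$, the choice affecting
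only an additive constant. For partial recursive $\varphi$ we have
$H(\varphi(x,y))\le H(x)+H(y)+O(1)$.

\begin{theorem}[Kraft--Chaitin theorem, {\cite[Theorem 3.2]{Chaitin}}]\label{kc}
  Suppose that an algorithm lists pairs $(x_i,l_i)$ with $l_i\in\N$ and
  $\sum_i2^{-l_i}\le1$. Then there is a computer whose domain consists of
  distinct programs $q_i$ of size $l_i$ with output $x_i$. Consequently, if an
  algorithm lists objects $x_i$ with positive rational weights $\rho_i$ and
  $\sum_i\rho_i<\infty$, then $H(x_i)\le-\log\rho_i+O(1)$.
\end{theorem}

Let $x$ be a tuple of complex numbers. We denote by $[x]_n$ the object
consisting of $n$ and the integers $\lfloor2^ny\rfloor$, where $y$ runs through
the real and imaginary parts of the entries of $x$.

\begin{definition}[degree of randomness]
  The tuple $x$ is \emph{weakly Chaitin $D$-random} if $H([x]_n)\ge Dn-O(1)$,
  and \emph{$D$-compressible} if $H([x]_n)\le Dn+o(n)$. The upper and lower
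  limits of $H([x]_n)/n$ are its upper and lower \emph{compression rates}.
\end{definition}

For one real number these are the notions of \cite{Tadaki02}. For tuples, note
that our $n$ counts digits per coordinate, whereas \cite{Tadaki02} counts the
digits of all coordinates together. Hausdorff dimension is denoted by $\dim_H$;
see \cite{Mattila}.

\section{The halting probability on the unit disc}

\begin{definition}[complex halting probability]
  For an optimal computer $U$ and $0<\abs{w}\le1$, let
  \[
    \Omega_U(w)=\sum_{p\in\Dom U}(w/2)^{\abs{p}},
    \qquad D(w)=\frac{1}{1-\log\abs{w}}.
  \]
\end{definition}

The series converges absolutely on the closed unit disc, and
$\Omega^D=\Omega_U(2^{1-1/D})$. In order to treat derivatives, we allow points
to have multiplicities.

\begin{definition}[configuration]
  A \emph{configuration} is a set $E$ of pairs $(w,j)$ with $0<\abs{w}\le1$ and
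  $j\in\N$, such that $(w,j)\in E$ and $j\ge1$ imply $\abs{w}<1$ and
  $(w,j-1)\in E$. A point, or a set of points, is regarded as a configuration in
  which $j$ is always $0$. For a nonempty finite configuration $F$, let $J(F)$
  be the largest $j$ occurring in $F$, and let
  \[
    \norm{f}_F=\max_{(w,j)\in F}\abs{f^{(j)}(w)}.
  \]
  The \emph{record} $Y_m(F)$ consists of $m$ and the objects
  \[
    \bigl[(w,\Omega_U^{(j)}(w))\bigr]_{\lceil m/D(w)\rceil}\qquad((w,j)\in F),
  \]
  listed in a fixed order.
\end{definition}

Thus the record gives each value to a precision of about $(\abs{w}/2)^m$, which
is the modulus of the term contributed by a program of size $m$.

\begin{remark}\label{translate}
  Suppose that the points of $F$ are computable and have a common value $D$ of
  $D(w)$. Let $x$ be the tuple of the numbers $\Omega_U^{(j)}(w)$, $(w,j)\in F$.
  Then the digits of the points are redundant, and
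  $H([x]_n)=H(Y_{\lfloor Dn\rfloor}(F))+O(1)$. Hence $H(Y_m(F))\ge m-O(1)$ says
  that $x$ is weakly Chaitin $D$-random, and $H(Y_m(F))\le m+o(m)$ says that $x$
  is $D$-compressible.
\end{remark}

Given an optimal $U$, we fix a one-to-one recursive enumeration
$p_1,p_2,\dots$ of $\Dom U$. For each stage $s\in\N$ we put
\[
  f_s(w)=\sum_{i\le s}(w/2)^{\abs{p_i}},\qquad k(s)=\min_{i>s}\abs{p_i},
\]
and we define the \emph{normalized tail}
\begin{equation}\label{tail}
  g_s(w)=\frac{\Omega_U(w)-f_s(w)}{(w/2)^{k(s)}}=\sum_{n=0}^\infty b_n(s)w^n.
\end{equation}
Here $2^nb_n(s)$ is the number of $i>s$ with $\abs{p_i}=k(s)+n$. The function
$k(s)$ is positive and nondecreasing. Knowledge of a stage $s$ with $k(s)\ge m$
solves the halting problem for all programs of size less than $m$.

The upper bound is obtained by the argument of \cite[Theorem 3.2]{Tadaki02}.

\begin{proposition}\label{upper}
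  If $F$ is a finite configuration whose points are computable, then
  $H(Y_m(F))\le m+O(\log m)$.
\end{proposition}

\begin{proof}
  From $m$ bits of $\Omega_U(1)$ one finds $s$ with
  $\sum_{i>s}2^{-\abs{p_i}}\le2^{-m}$. Then $k(s)\ge m$, and for $(w,j)\in F$,
  \[
    \abs{\Omega_U^{(j)}(w)-f_s^{(j)}(w)}
    \le2^{-m}\sup_{l\ge m}l^j\abs{w}^{l-j}=O\bigl(m^j(\abs{w}/2)^m\bigr).
  \]
  Therefore $O(\log m)$ further bits determine $Y_m(F)$.
\end{proof}

The next estimates use counting arguments of a kind familiar from the study of
busy beaver functions (see e.g., \cite{Andreev}).

\begin{proposition}\label{count}
  There is $C_0\in\N^+$ such that, for all $s,n\in\N$,
  \begin{enumerate}
    \item $k(s)\le H(s)+C_0$;
    \item $b_0(s)\ge1$ and $0\le b_n(s)\le C_0(n+1)^2$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) From $s$ one computes an $x$ different from $U(p_1),\dots,U(p_s)$. Then
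  $k(s)\le H_U(x)\le H(s)+O(1)$.

  (b) Only the last inequality needs proof. For all $l,t\in\N$, list the index
  $i$ of every $2^t$-th program of size $l$, with weight $2^{t-l}/(t+1)^2$. The
  total weight is at most $\sum_t(t+1)^{-2}$. Suppose that at least $2^t$
  programs of size $l=k(s)+n$ appear after stage $s$. Then some $i>s$ is listed
  for these $l$ and $t$. By (a) and Theorem \ref{kc},
  \[
    k(s)\le k(i)\le k(s)+n-t+2\log(t+1)+O(1).
  \]
  This gives first $t=O(n+1)$, and then $2^t=O((n+1)^22^n)$. Taking $t$ as large
  as possible proves the claim.
\end{proof}

In the next two statements, $F$ is a nonempty finite configuration each of whose
points is computable or lies in the open disc, and $J=J(F)$.

\begin{proposition}\label{decode}
  There are a partial recursive function $\Psi$ and a constant $c$ with the
  following property. For all sufficiently large $m$ and all $s_0$, the stage
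  $s=\Psi(Y_m(F),s_0)$ is defined, $s\ge s_0$, and
  \[
    k(s)\le m\quad\Longrightarrow\quad\norm{g_s}_F\le c\,m^J2^{k(s)-m}.
  \]
\end{proposition}

\begin{proof}
  Let $(w,j)\in F$ and $n=\lceil m/D(w)\rceil$. If $\abs{w}<1$, the functions
  $f_s^{(j)}$ have a common Lipschitz constant near $w$. If $\abs{w}=1$, then $w$
  is computable. In either case there is an integer $c_1$ such that, for large
  $m$, one can compute $\abs{\Omega_U^{(j)}(w)-f_s^{(j)}(w)}$ to within
  $c_12^{-n}$ from $Y_m(F)$ and $s$. Let $\Psi$ return the first $s\ge s_0$ at
  which the computed number is at most $2c_12^{-n}$ for each pair in $F$. The
  search ends because the partial sums converge. At this stage,
  \[
    \abs{\Omega_U^{(j)}(w)-f_s^{(j)}(w)}\le3c_1(\abs{w}/2)^m\qquad((w,j)\in F).
  \]
  Leibniz's rule applied to \eqref{tail} gives
  $\abs{g_s^{(j)}(w)}=O\bigl(k(s)^J(\abs{w}/2)^{m-k(s)}\bigr)$. Since
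  $\abs{w}\le1$, the result follows.
\end{proof}

Together with Proposition \ref{count} (a), this yields the following criterion.

\begin{corollary}\label{criterion}
  For each $\delta>0$ there is a constant $c$ with the following property.
  Suppose that $m$ is sufficiently large, and that $\norm{g_s}_F\ge\delta$ for
  all $s\ge s_0$ with $k(s)\le m$. Then $s=\Psi(Y_m(F),s_0)$ satisfies
  $k(s)\ge m-J\log m-c$, and
  \[
    H(Y_m(F))\ge m-J\log m-H(s_0)-c.
  \]
\end{corollary}

As a first application, Tadaki's theorem holds near the positive radius.

\begin{proposition}\label{near}
  For each optimal $U$ there is an open neighborhood of $[0,1)$ in the open disc
  such that, for every computable $w\ne0$ in it, $\Omega_U(w)$ is weakly Chaitin
  $D(w)$-random and $D(w)$-compressible.
\end{proposition}

\begin{proof}
  By Proposition \ref{count} (b), $g_s\ge1$ on $[0,1)$, and the derivatives
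  $g_s'$ are locally bounded, uniformly in $s$. Hence $\abs{g_s}\ge1/2$ on a
  neighborhood of $[0,1)$ which does not depend on $s$. Apply Corollary
  \ref{criterion} with $s_0=0$, Proposition \ref{upper}, and Remark
  \ref{translate}.
\end{proof}

\section{Cancellation cost}

Let $\Pos$ be the set of polynomials $P$ with nonnegative real coefficients and
$P(0)=1$.

\begin{definition}[cancellation cost]
  For a nonempty finite configuration $F$, let $\kappa(F)$ be the infimum of all
  $C$ such that
  \[
    \forall\,\eta>0\quad\exists\,P\in\Pos\quad P(1)\le C\ \ \&\ \ \norm{P}_F<\eta.
  \]
  If there is no such $C$, then $\kappa(F)=\infty$. We put
  $\kappa(\emptyset)=1$. For an arbitrary configuration $E$, let $\kappa(E)$ be
  the supremum of $\kappa(F)$ over the finite configurations $F\subset E$.
\end{definition}

\begin{definition}[r.e.\ configuration]
  A configuration $E$ is \emph{r.e.} if
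  $E=\{(w_n,j)\mid n\in\N,\ j\le j_n\}$, where the $w_n$ are uniformly computable
  and $n\mapsto j_n$ is total recursive. Repetitions are allowed. We write $E_i$
  for the part of $E$ with $n\le i$.
\end{definition}

\begin{theorem}\label{main}
  Let $E$ be an r.e.\ configuration.
  \begin{enumerate}
    \item Suppose that $\kappa(E)=\infty$. Then for every optimal $U$ there are a
      finite configuration $F\subset E$, a constant $c$, and an algorithm which,
      given $Y_m(F)$, solves the halting problem of $U$ for programs of size less
      than $m-J(F)\log m-c$. Moreover,
      \[
        m-J(F)\log m-c\le H(Y_m(F))\le m+O(\log m).
      \]
      In particular, $H(Y_m(F))\ge m-c$ if $E$ is a set of points.
    \item Suppose that $\kappa(E)<\infty$. Then there is an optimal $U$ such that
      $\Omega_U^{(j)}(w)$ is computable for all $(w,j)\in E$. Given any optimal
      $V$, one can arrange that $U(0^cp)=V(p)$ for some $c$ and all $p$.
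  \end{enumerate}
\end{theorem}

By the last clause, the theorem remains true if universal computers are required
to simulate every computer by means of a fixed prefix. Before proving it, we
evaluate the cost in some cases.

\begin{proposition}\label{cost}
  \
  \begin{enumerate}
    \item Let $E$ be a configuration in the open disc. Then $\kappa(E)<\infty$ if
      and only if there is a power series $G$ with nonnegative coefficients such
      that $G(0)=1$, $G(1)<\infty$, and $G^{(j)}(w)=0$ for all $(w,j)\in E$. Also,
      \[
        \prod_{(w,j)\in E}\frac{1}{\abs{w}}\le\kappa(E).
      \]
    \item If $w=re^{\mathrm{i}\theta}$ with $0<r\le1$ and
      $0<\abs{\theta}\le\pi$, then
      \[
        r^{-\pi/(2\abs{\theta})}\le\kappa(w)\le4r^{-2-\pi/\abs{\theta}}.
      \]
      If $w\in(0,1]$, then $\kappa(w)=\infty$.
    \item Suppose that the points of $E$ lie on $\{r\zeta\mid0<r<1\}$, where
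      $\abs{\zeta}=1$ and $\zeta\ne1$. Then $\kappa(E)<\infty$ if and only if
      $\sum_{(w,j)\in E}(1-\abs{w})<\infty$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) If $G$ exists, its truncations show that $\kappa(E)\le G(1)$. Conversely,
  let $C>\kappa(E)$. The series with nonnegative coefficients, $G(0)=1$, and
  $G(1)\le C$ form a compact set under coefficientwise convergence. On this set
  $G\mapsto G^{(j)}(w)$ is continuous for $\abs{w}<1$. The closed subsets defined
  by $\norm{G}_F\le\eta$, for finite $F\subset E$ and $\eta>0$, have the finite
  intersection property. A common member $G$ vanishes on $E$. Since $G(0)=1$ and
  $\abs{G}\le C$, Jensen's formula bounds the product by $C$.

  (b) We have $\re w^n\ge0$ whenever $n\abs{\theta}\le\pi/2$. Hence
  $\re P(w)\ge1-P(1)r^{\pi/(2\abs{\theta})}$ for $P\in\Pos$, which gives the
  lower bound. For $n=\lceil\pi/(2\abs{\theta})\rceil$ we have $\re w^{-n}\le0$.
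  Thus $P(x)=1-2\re(w^{-n})x^n+r^{-2n}x^{2n}$ belongs to $\Pos$, vanishes at $w$,
  and has $P(1)\le4r^{-2n}$. The last assertion holds because every $P\in\Pos$ is
  at least $1$ on $(0,1]$.

  The proof of (c) is given in Appendix \ref{pr_cost}.
\end{proof}

\begin{example}
  \
  \begin{enumerate}
    \item Let $D_1,D_2,\dotsc$ be a computable sequence of distinct numbers in
      $(0,1)$, and consider
      \[
        \Omega_U(-2^{1-1/D_n})=\sum_{p\in\Dom U}(-1)^{\abs{p}}2^{-\abs{p}/D_n}.
      \]
      The ratio of $1-2^{1-1/D}$ to $1-D$ lies between two positive constants on
      $(0,1)$. Hence, if $\sum_n(1-D_n)<\infty$, some optimal $U$ makes all these
      sums computable. Otherwise, for every optimal $U$, finitely many of them,
      taken to $\lceil m/D_n\rceil$ digits, solve the halting problem up to size
      $m-O(1)$.
    \item Let $w$ be computable with $0<\abs{w}<1$. The configuration
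      $\{(w,j)\mid j\in\N\}$ has infinite cost. So for every optimal $U$ there is
      $J$ such that the upper and lower compression rates of
      $(\Omega_U(w),\Omega_U'(w),\dots,\Omega_U^{(J)}(w))$ both equal $D(w)$.
    \item The average of any $P\in\Pos$ over the $q$-th roots of unity is at
      least $1$. Hence those other than $1$ have cost at least $q$, and Theorem
      \ref{main} (a) applies to the set of all roots of unity other than $1$.
      In contrast, let $E$ be the set of $w$ with $w^q=-1$ for some odd $q$. Any
      finitely many of its points are zeros of one polynomial $1+x^q$. Thus
      $\kappa(E)\le2$, and Theorem \ref{main} (b) applies to this dense subset of
      the circle.
  \end{enumerate}
\end{example}

We first construct the computer in Theorem \ref{main} (b). Call $Q\in\Pos$
\emph{integral} if $Q(w)=\sum_nq_n(w/2)^n$ with all $q_n\in\N$. The rounding
below is a familiar way to obtain power series with integer coefficients and
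prescribed zeros (cf.\ \cite{Harbater}).

\begin{proposition}\label{pad}
  \
  \begin{enumerate}
    \item If $F$ is finite, $\kappa(F)<C$, and $\eta>0$, then there is an
      integral $Q$ with $Q(1)\le2C$ and $\norm{Q}_F<\eta$.
    \item Let $V$ be optimal, and let $v_1,v_2,\dotsc$ be a one-to-one recursive
      enumeration of $\Dom V$. Let $Q_1,Q_2,\dotsc$ be a recursive sequence of
      integral polynomials with $Q_i(1)\le2^{c-1}$, where $c\in\N^+$. Then there
      is an optimal $U$ with $U(0^cp)=V(p)$ and
      \begin{equation}\label{padded}
        \Omega_U(w)=\sum_{i=1}^\infty(w/2)^{c+\abs{v_i}}Q_i(w).
      \end{equation}
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) Let $P\in\Pos$ with $P(1)\le C$. Define $M(w)=1+\sum_{n\ge1}u_nw^n$ by
  choosing $u_n\in[0,2^{-n})$ successively so that the coefficient of $w^n$ in
  $PM$ is a multiple of $2^{-n}$. This is possible because $P(0)=1$. We have
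  $M(1)\le2$, and each derivative of $M$ is bounded on the closed disc
  independently of $P$. Thus $\norm{PM}_F=O(\norm{P}_F)$. Take $\norm{P}_F$ small,
  and let $Q$ be a long truncation of $PM$.

  (b) For each $i$ and $n\ge1$, request as many programs of size
  $c-1+\abs{v_i}+n$ as the coefficient of $(w/2)^n$ in $Q_i$, with any fixed
  output. The total weight is at most
  $2^{1-c}\sum_i2^{-\abs{v_i}}Q_i(1)\le1$, so Theorem \ref{kc} gives a computer
  $W$ meeting the requests. Put $U(0^cp)=V(p)$ and $U(1p)=W(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (b)]
  Fix an integer $C>\kappa(E)$. By Proposition \ref{pad} (a), a search finds for
  each $i$ an integral $Q_i$ with $Q_i(1)\le2C$ and $\norm{Q_i}_{E_i}<2^{-i}$.
  Let $U$ be given by Proposition \ref{pad} (b). Suppose that $(w,j)\in E_n$.
  The derivatives of $(w/2)^l$ of order at most $j$ are bounded independently of
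  $l$. Hence, for $i\ge n$, the $j$-th derivative at $w$ of the $i$-th term of
  \eqref{padded} is $O(2^{-i})$. These terms are uniformly computable, so their
  sum $\Omega_U^{(j)}(w)$ is computable.
\end{proof}

For the lower bound we use a dual description of the cost. A \emph{power sum}
over a finite configuration $F$ is a sequence
\[
  T(n)=\re\sum_{(w,j)\in F}c_{w,j}\,n(n-1)\dotsm(n-j+1)\,w^{n-j}\qquad(n\in\N)
\]
with rational complex coefficients $c_{w,j}$. It is bounded, and it decays
exponentially if $F$ lies in the open disc. The sum $\sum_nb_n(s)T(n+d)$ is the
real part of a fixed linear combination of the derivatives of $x^dg_s(x)$ on $F$.
Since $\norm{x^d}_F$ is bounded in $d$, there is $C_T$ such that
\begin{equation}\label{shift}
  \abs{\sum_{n=0}^\infty b_n(s)T(n+d)}\le C_T\norm{g_s}_F
  \qquad\text{for all }s,d\in\N.
\end{equation}

The following separation argument is modeled on the criterion for van der Corput
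sets in \cite{KM} and \cite{Ruzsa}.

\begin{proposition}\label{dual}
  Let $F$ be finite and $\varepsilon>0$. If $\kappa(F)>1+1/\varepsilon$, then
  there is a power sum $T$ over $F$ with $T(0)=1$ and $T(n)\ge-\varepsilon$ for
  all $n$.
\end{proposition}

\begin{proof}
  The vectors $(P^{(j)}(w))_{(w,j)\in F}$, where $P\in\Pos$ and
  $P(1)\le1+1/\varepsilon$, form a bounded convex set at a positive distance from
  $0$. Some real linear functional therefore has a positive infimum on this set.
  By boundedness its coefficients can be taken rational. Let $T(n)$ be its value
  on the vector of $x^n$. Taking $P=1$ shows that the rational number $T(0)$ is
  positive, so we may assume that $T(0)=1$. Taking $P=1+x^n/\varepsilon$ gives
  $T(n)\ge-\varepsilon$ for $n\ge1$.
\end{proof}

The next theorem takes the place of positivity. It allows the indices to be
divided into classes, with a different sequence $T$ for each class. We shall use
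a division by time and a division by program size.

\begin{theorem}\label{nocancel}
  Let $U$ be optimal and let $\chi\colon\N^+\times\N^+\to\N$ be total recursive.
  Let $T_{t,a}\colon\N\to\R$ $(t\in\N^+,\ a\in\N)$ be uniformly computable
  sequences, each of them bounded, such that $T_{t,a}(0)=1$ and
  $T_{t,a}(n)\ge-2^{-t}$ for all $n$. Then there is $t$ with the following
  property. Suppose that $s\in\N$, and that $a=\chi(t,i_0)$ for some $i_0>s$ with
  $\abs{p_{i_0}}=k(s)$. Then for some $d\in\N$,
  \begin{equation}\label{eighth}
    \Biggl\lvert\,\sum_{i>s,\ \chi(t,i)=a}
      2^{k(s)-\abs{p_i}}\,T_{t,a}\bigl(\abs{p_i}-k(s)+d\bigr)\Biggr\rvert
    \ge\frac18.
  \end{equation}
\end{theorem}

This theorem is proved in Appendix \ref{pr_nocancel}. Without the restriction
$\chi(t,i)=a$, the sum in \eqref{eighth} would be $\sum_nb_n(s)T_{t,a}(n+d)$.

\begin{proof}[Proof of Theorem \ref{main} (a)]
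  List effectively, as $T_0,T_1,\dotsc$, all power sums over the configurations
  $E_i$ that have $T(0)=1$. Put $T_{t,a}(n)=\max\{T_a(n),-2^{-t}\}$. The set of
  pairs $(t,a)$ such that $T_a(n)<-2^{-t}$ for some $n$ is r.e. Let $\chi(t,i)$
  be the least $a$ such that $(t,a)$ does not appear in the first $i$ steps of an
  enumeration of this set.

  Let $t$ be given by Theorem \ref{nocancel}. Since $\kappa(E)=\infty$,
  Proposition \ref{dual} shows that some pair $(t,a)$ never appears. For the
  least such $a$ we have $T_{t,a}=T_a$, and there is $s_0$ with $\chi(t,i)=a$ for
  all $i>s_0$. Let $T_a$ be a power sum over $F\subset E$. By \eqref{shift} and
  \eqref{eighth},
  \[
    \norm{g_s}_F\ge\frac{1}{8C_{T_a}}\qquad\text{for all }s\ge s_0.
  \]
  Corollary \ref{criterion} gives the algorithm and the lower bound, small values
  of $m$ being absorbed in $c$. The upper bound is Proposition \ref{upper}.
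\end{proof}

\section{Exceptional points of a fixed computer}

Theorem \ref{main} requires an effective list of points, which need not be
available for the exceptional points of a given computer. In the open disc we can
dispense with the list, if we ask for the lower bound only infinitely often.
Throughout this section, $M_0=0$ and $M_{a+1}=2^{M_a}$.

\begin{theorem}\label{threshold}
  For each optimal $U$ there is a constant $C_U$ with the following property. If
  $F$ is any finite configuration in the open disc with $\kappa(F)>C_U$, then
  there is $c$ such that
  \[
    H(Y_m(F))\ge m-c\log m\qquad\text{for infinitely many }m.
  \]
\end{theorem}

\begin{proof}
  Let $\chi(t,i)$ be the $a$ with $M_a\le\abs{p_i}<M_{a+1}$. For each $t$, let
  $T_{t,0},T_{t,1},\dotsc$ run effectively through all finitely supported rational
  sequences that equal $1$ at $0$ and are bounded below by $-2^{-t}$, each
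  occurring infinitely often. Take $t$ from Theorem \ref{nocancel}, and put
  $C_U=1+2^t$.

  Suppose that $\kappa(F)>C_U$. Let $T$ be given by Proposition \ref{dual} with
  $\varepsilon=2^{-t}$. Since $T$ decays exponentially, our list contains a
  sequence $T'$ with
  \[
    C_0\sum_{n=0}^\infty(n+1)^2\abs{T(n)-T'(n)}\le\frac1{16}.
  \]
  By Proposition \ref{count} (b), the sums $\sum_nb_n(s)T(n+d)$ and
  $\sum_nb_n(s)T'(n+d)$ differ by at most $1/16$ for all $s$ and $d$. Choose
  $L\ge1$ so that $T'(n)=0$ for $n\ge L$.

  Consider any large $a$ with $T_{t,a}=T'$. Put $m=M_{a+1}-L$, and let $s_0$ be
  the last index of a program of size less than $M_a$. This program determines
  $s_0$, so $H(s_0)=O(M_a)=O(\log m)$. Suppose that $s\ge s_0$ and $k(s)\le m$.
  Then every $i>s$ with $\abs{p_i}<k(s)+L$ has $\chi(t,i)=a$. Hence
  \eqref{eighth} applies, and the restriction on $i$ removes only zero terms. By
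  \eqref{shift} we obtain $\norm{g_s}_F\ge1/(16C_T)$. Corollary \ref{criterion}
  completes the proof.
\end{proof}

\begin{corollary}\label{blaschke}
  Let $U$ be optimal.
  \begin{enumerate}
    \item Let $E_U$ be the set of pairs $(w,j)$ such that $0<\abs{w}<1$ and the
      tuple $(w,\Omega_U(w),\dots,\Omega_U^{(j)}(w))$ is $0$-compressible. Then
      $\kappa(E_U)\le C_U$, and
      \[
        \sum_{(w,j)\in E_U}(1-\abs{w})\le\ln C_U.
      \]
      In particular, each compact subset of the open disc contains only finitely
      many computable points at which $\Omega_U$ is computable.
    \item There is $\gamma>0$ such that $\Omega_U(w)$ has upper compression rate
      exactly $D(w)$ for every computable $w=re^{\mathrm{i}\theta}$ with $0<r<1$
      and $\abs{\theta}\le\gamma(1-r)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (a) Every finite configuration $F\subset E_U$ has $H(Y_m(F))=o(m)$, and hence
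  $\kappa(F)\le C_U$. Now use Proposition \ref{cost} (a) and
  $1-\abs{w}\le-\ln\abs{w}$.

  (b) By Proposition \ref{cost} (b), $\kappa(w)\ge e^{\pi/(2\gamma)}$, which
  exceeds $C_U$ for small $\gamma$. Use Theorem \ref{threshold}, Proposition
  \ref{upper}, and Remark \ref{translate}.
\end{proof}

\begin{remark}
  For a single number $y$, the solutions of $\Omega_U(w)=y$ satisfy the Blaschke
  condition simply because $\Omega_U$ is bounded and nonconstant. Corollary
  \ref{blaschke} (a) gives one bound for the computable solutions of all these
  equations with computable $y$ together. By Theorem \ref{main} (b), an r.e.\
  configuration in the open disc is contained in some $E_U$ if and only if its
  cost is finite.
\end{remark}

We now turn to single points anywhere in the open disc. Put
\[
  \rho_U(w)=\varlimsup_{m\to\infty}\frac{H(Y_m(w))}{m}.
\]
For computable $w$ we have $\rho_U(w)\le1$, and the upper compression rate of
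$\Omega_U(w)$ is $\rho_U(w)D(w)$.

\begin{theorem}\label{dimension}
  Let $U$ be optimal, $0\le\sigma<1$, and $0<r<1$. Then the closure of
  \[
    S=\{\,w\mid0<\abs{w}\le r\ \ \&\ \ \rho_U(w)\le\sigma\,\}
  \]
  has Hausdorff dimension at most $D(r)$.
\end{theorem}

The proof is in Appendix \ref{pr_dimension}. The statement resembles Kaufman's
estimate for exceptional projections \cite{Kaufman}. Because it bounds the
closure, it gives information about computable points, although these form a
countable set. For instance, since $D(r)<1$, every line segment in the punctured
open disc has a dense relatively open subset at whose computable points the upper
compression rate of $\Omega_U(w)$ exceeds $\sigma D(w)$.

The lower compression rate behaves differently.

\begin{theorem}\label{liminf}
  Let $K$ be a compact subset of the open disc which is disjoint from $[0,1)$,
  and let $N\in\N^+$. There is an optimal $U$ such that, for every nonempty set
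  $F$ of at most $N$ computable points of $K$, we have $H(Y_m(F))=O(\log m)$
  along an infinite sequence of $m$.
\end{theorem}

\begin{proof}
  By Proposition \ref{cost} (b), $\kappa(w)$ is bounded on $K$. Multiplying
  polynomials shows that $\kappa(F)\le\prod_{w\in F}\kappa(w)$. Hence some integer
  $C$ exceeds $\kappa(F)$ for all the sets in question.

  Let $\varphi_0,\varphi_1,\dotsc$ be an effective list of the partial recursive
  functions from $\N$ to $N$-tuples of rational complex numbers, each occurring
  infinitely often. Put $l_a=M_{a+1}$. Procedure $a$ computes $\varphi_a(2l_a)$,
  and then searches for an integral polynomial $R_a$ with $R_a(1)\le2C$ whose
  modulus is less than $2^{-l_a}$ at each entry of this tuple. Take $V$ and
  $v_1,v_2,\dotsc$ as in Proposition \ref{pad} (b). If $M_a\le\abs{v_i}<M_{a+1}$
  and procedure $a$ ends within $i$ steps, put $Q_i=R_a$. Otherwise put $Q_i=1$.
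  Let $U$ be the resulting computer.

  Write $F$ as an $N$-tuple, with repetitions if necessary. For infinitely many
  $a$, the tuple $\varphi_a(n)$ approximates it to within $2^{-n}$ for every $n$.
  The polynomials in $\Pos$ with $P(1)\le2C$ have a common Lipschitz constant near
  $K$. By Proposition \ref{pad} (a), for all large such $a$ the procedure ends,
  and $\norm{R_a}_F<2^{1-l_a}$. Let $i_a$ be the larger of its running time and
  the last $i$ with $\abs{v_i}<M_a$. Then $H(a,i_a)=O(M_a)$.

  For $i>i_a$, either $Q_i=R_a$ or $\abs{v_i}\ge l_a$. At $w\in F$, these terms of
  \eqref{padded} therefore have total modulus at most
  $2^{1-l_a}+2C\abs{w}^{l_a}$. For a sufficiently small rational $\gamma>0$ and
  large $a$, this is at most $(\abs{w}/2)^m$, where $m=\lfloor\gamma l_a\rfloor$.
  Thus $a$, $i_a$, and $O(1)$ further bits determine $Y_m(F)$. It follows that
  $H(Y_m(F))=O(M_a)=O(\log m)$.
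\end{proof}

\begin{remark}
  Theorem \ref{liminf} limits three of the preceding results. The neighborhood in
  Proposition \ref{near} can be forced to miss any given $K$. The upper limit in
  the definition of $\rho_U$ cannot be replaced by the lower limit in Theorem
  \ref{dimension}. Finally, taking for $E$ the rational points of a small rational
  disc $K$, we see that the number of points needed in Theorem \ref{main} (a)
  cannot be bounded independently of $U$. We do not know whether the bound $D(r)$
  in Theorem \ref{dimension} is the best possible.
\end{remark}

\appendix
\section{Appendix}

\subsection{The proof of Theorem \ref{nocancel}}
\label{pr_nocancel}

For the moment fix $t$ and $a$, and write $T=T_{t,a}$, $\varepsilon=2^{-t}$, and
$A=\{i\mid\chi(t,i)=a\}$. For $I\subset A$ let $\mu(I)=\sum_{i\in I}2^{-\abs{p_i}}$.
If $I$ is nonempty, its \emph{level} is $\lambda(I)=\min_{i\in I}\abs{p_i}$, and
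we put
\[
  \Phi_l(I)=\sum_{i\in I}2^{-\abs{p_i}}\,T(\abs{p_i}-l)
  \qquad(0\le l\le\lambda(I)).
\]
An \emph{interval} is a nonempty set of the form $A\cap[u,v]$ with $u,v\in\N$.

\begin{definition}[loop]
  An interval $I$ is a \emph{loop} if $\abs{\Phi_l(I)}\le2^{-\lambda(I)}/4$ for
  all $l$ with $0\le l\le\lambda(I)$. The \emph{weight} of a family $\mathcal{L}$
  of loops is $W(\mathcal{L})=\sum_{I\in\mathcal{L}}2^{-\lambda(I)}$.
\end{definition}

In the following estimate, loops of different levels may overlap arbitrarily.

\begin{proposition}\label{loops}
  If $\mathcal{L}$ is a family of loops in which any two of the same level are
  disjoint, then $W(\mathcal{L})\le12\,\varepsilon\,\mu(A)$.
\end{proposition}

\begin{proof}
  We may assume that $\mathcal{L}$ is finite. The loops of even level or those of
  odd level form a subfamily $\mathcal{L}'$ with
  $W(\mathcal{L}')\ge W(\mathcal{L})/2$.

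  Discard each $I\in\mathcal{L}'$ for which there is $I'\in\mathcal{L}'$ of smaller
  level such that $I$ meets $I'$ and is not contained in it. Such an $I$ contains
  the first or the last element of $I'$. Hence a given $I'$ causes at most two
  loops of each greater level to be discarded. Their total weight is at most
  \[
    2\cdot2^{-\lambda(I')}\Bigl(\frac14+\frac1{16}+\dotsb\Bigr)
    =\frac23\,2^{-\lambda(I')}.
  \]
  The remaining family $\mathcal{M}$ thus satisfies
  $W(\mathcal{M})\ge W(\mathcal{L}')/3\ge W(\mathcal{L})/6$. Any two of its members
  are disjoint or nested, and in the latter case the inner one has the strictly
  greater level.

  The \emph{children} of $I\in\mathcal{M}$ are the maximal members of $\mathcal{M}$
  properly contained in $I$. They are pairwise disjoint. Let $I^\circ$ be $I$ with
  its children removed, and let $k=\lambda(I)$. The children have level greater
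  than $k$, so $I^\circ$ contains an index $i$ with $\abs{p_i}=k$. Since $T(0)=1$
  and $T\ge-\varepsilon$,
  \[
    2^{-k}-\varepsilon\mu(I^\circ)\le\Phi_k(I^\circ)
    =\Phi_k(I)-\sum_{I''}\Phi_k(I'')
    \le\frac14\Bigl(2^{-k}+\sum_{I''}2^{-\lambda(I'')}\Bigr),
  \]
  where $I''$ runs through the children of $I$. We sum this over
  $I\in\mathcal{M}$. The sets $I^\circ$ are pairwise disjoint, and each loop is a
  child of at most one loop. Therefore
  $W(\mathcal{M})-\varepsilon\mu(A)\le W(\mathcal{M})/2$, that is,
  $W(\mathcal{M})\le2\varepsilon\mu(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nocancel}]
  For an interval $I$ of level $k$, compute rational approximations to
  $\Phi_0(I),\dots,\Phi_k(I)$ with error at most $2^{-k}/32$. We say that $I$
  \emph{passes} if they all have modulus at most $3\cdot2^{-k}/16$. This is
  decidable, uniformly in $t$ and $a$. Every interval that passes is a loop, and
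  $I$ passes whenever $\abs{\Phi_l(I)}\le2^{-k}/8$ for all $l\le k$.

  For each $t$, $a$, and $k$, we select intervals of level $k$ as follows. Go
  through the elements $v$ of $A$ in increasing order. If some interval of level
  $k$ with last element $v$ passes and is disjoint from those of level $k$ already
  selected, then select the shortest such interval. This rule ensures the
  following.
  \begin{quote}
    $(*)$ Every interval $I$ of level $k$ that passes contains the last element of
    a selected interval of level $k$.
  \end{quote}
  Indeed, when $v=\max I$ is reached, either an interval ending at $v$ is
  selected, or $I$ meets an earlier selected interval, whose last element then
  belongs to $I$.

  Now let $t$, $a$, and $k$ vary. Whenever an interval $I$ is selected, list the
  number $\max I$ with weight $2^{t-\lambda(I)}/t^2$. For each $t$ the classes $A$
  are disjoint, so the sum of their $\mu(A)$ is at most $1$. By Proposition
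  \ref{loops}, the total weight listed is at most $\sum_t12/t^2$. Theorem \ref{kc}
  and Proposition \ref{count} (a) give
  \[
    k(\max I)\le\lambda(I)-t+2\log t+O(1),
  \]
  with a constant independent of $t$, $a$, and $I$. We fix $t$ so large that
  \begin{equation}\label{shorter}
    k(\max I)<\lambda(I)
  \end{equation}
  for every interval $I$ selected with this $t$.

  Let $s$, $i_0$, and $a$ be as in the theorem, and put $k=k(s)$. Suppose that
  \eqref{eighth} fails for $d=0,\dots,k$. The series there converges absolutely,
  and it is the limit of $2^k\Phi_{k-d}(A\cap[s+1,v])$ as $v\to\infty$. Hence, for
  large $v$, the interval $A\cap[s+1,v]$ has level $k$ and passes. By $(*)$ there
  is a selected interval $I$ of level $k$ with $\max I>s$. Then
  $k(\max I)\ge k(s)=\lambda(I)$, contrary to \eqref{shorter}.
\end{proof}

\subsection{The proof of Proposition \ref{cost} (c)}
\label{pr_cost}

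Necessity follows from Proposition \ref{cost} (a). For sufficiency we smooth a
Blaschke product in the standard way and then multiply it by a series that makes
all coefficients positive. Multipliers of this kind go back to Poincar\'e; see
\cite{MS} and \cite{DE}. We include the argument because the coefficients must
remain summable.

Let $r_1,r_2,\dotsc$ be the moduli of the points of $E$, repeated according to
multiplicity, and suppose that $\sum_i(1-r_i)<\infty$. Put
\[
  B(x)=\prod_i\frac{r_i-x}{1-r_ix},\qquad A(x)=(1-x)^6B(x).
\]
In the unit disc each factor of $B$ has modulus at most $1$, and
$\abs{1-r_ix}\ge\abs{1-x}/2$. For $1\le l\le3$, the $l$-th derivative of the
$i$-th factor therefore has modulus at most
\[
  \frac{l!\,(1-r_i^2)}{\abs{1-r_ix}^{l+1}}=O\bigl((1-r_i)\abs{1-x}^{-2l}\bigr).
\]
By Leibniz's rule, $B^{(l)}(x)=O(\abs{1-x}^{-2l})$. Hence $A$ and its first three
derivatives are bounded in the disc.

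Let $h(x)=A(\zeta x)A(\bar\zeta x)=\sum_ih_ix^i$. Its coefficients are real, and
it vanishes on $E$ with the required multiplicities. Since $h'''$ is bounded,
Parseval's identity gives $\sum_i(1+i)^6h_i^2<\infty$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{moment}
  \sum_{i=0}^\infty(1+i)^2\abs{h_i}<\infty.
\end{equation}
Furthermore, $h(x)=\abs{A(\zeta x)}^2>0$ on $[0,1]$. Here we use that
$\zeta\ne1$, and that $B$ extends continuously to $\zeta$ with modulus $1$, its
zeros accumulating at most at $1$.

For $N\in\N^+$ define
\[
  u_n=0\quad(n<0),\qquad u_n=\frac{N^n}{n!}\quad(0\le n\le N),\qquad
  u_n=u_N\frac{N^2}{n^2}\quad(n>N),
\]
and put $x_n=\min\{n/N,1\}$. For $n,i\ge0$ we have $u_{n-i}/u_n\le(1+i)^2$. The
ratio $u_{n-1}/u_n$ equals $n/N$ for $0\le n\le N$, and it is $1+O(1/N)$ for
$n>N$. Consequently, for each fixed $i$, the difference $u_{n-i}/u_n-x_n^i$ tends
to $0$ as $N\to\infty$, uniformly in $n\ge0$. By \eqref{moment} and dominated
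convergence,
\[
  \lim_{N\to\infty}\ \sup_{n\ge0}\
  \abs{\frac1{u_n}\sum_{i=0}^nh_iu_{n-i}-h(x_n)}=0.
\]
As $h$ has a positive minimum on $[0,1]$, all coefficients of
$G(x)=h(x)\sum_nu_nx^n/h(0)$ are positive when $N$ is large. They are summable,
$G(0)=1$, and $G$ vanishes on $E$. Proposition \ref{cost} (a) now gives
$\kappa(E)<\infty$. \qed

\subsection{The proof of Theorem \ref{dimension}}
\label{pr_dimension}

Fix $\alpha$ with $D(r)<\alpha<1$, and choose $R\in(r,1)$ with $D(R)<\alpha$. Let
$\norm{\cdot}$ be the maximum norm on $\abs{w}\le R$. The series $\sum_nb_nw^n$
with $b_0\ge1$ and $0\le b_n\le C_0(n+1)^2$ form a compact set $\mathcal{K}$ in
this norm. For each $k$, let
\[
  \mathcal{G}_k=\{\,g_s\mid k(s)=k\,\},
\]
which is a finite subset of $\mathcal{K}$. We first show that limits of these
sets have few zeros.

\begin{proposition}\label{zeros}
  Suppose that a compact set $\mathcal{G}\subset\mathcal{K}$ is a limit of
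  nonempty sets $\mathcal{G}_k$ in the Hausdorff metric. Then the compact set
  \[
    Z(\mathcal{G})=\{\,w\mid\abs{w}\le r\ \ \&\ \ g(w)=0
    \text{ for some }g\in\mathcal{G}\,\}
  \]
  has Hausdorff dimension at most $\alpha$.
\end{proposition}

\begin{proof}
  Put $\tau(s)=\sum_{i>s}(R/2)^{\alpha(\abs{p_i}-k(s))}$. Since
  $(R/2)^\alpha<1/2$, Proposition \ref{count} (b) shows that $\tau(s)$ is bounded
  by a constant $C_1$. If $s<s'$ and $k(s)=k(s')=k$, then
  \[
    \norm{g_s-g_{s'}}^\alpha
    \le\Bigl(\sum_{s<i\le s'}(R/2)^{\abs{p_i}-k}\Bigr)^{\alpha}
    \le\tau(s)-\tau(s').
  \]
  Thus a subset of $\mathcal{G}_k$ whose pairwise distances exceed $\delta$ has at
  most $1+C_1\delta^{-\alpha}$ elements. This bound passes to $\mathcal{G}$, so
  $\dim_H\mathcal{G}\le\alpha$.

  Let $Z_j$ be the set of pairs $(g,w)$ with $g\in\mathcal{G}$, $\abs{w}\le r$,
  $g^{(j)}(w)=0$, and $g^{(j+1)}(w)\ne0$. No member of $\mathcal{K}$ vanishes
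  identically, so the second coordinates of the sets $Z_j$ cover $Z(\mathcal{G})$.
  Fix $(g_*,w_*)\in Z_j$ and put $z=g_*^{(j+1)}(w_*)$. If $(g,w)$ and
  $(\tilde g,\tilde w)$ are points of $Z_j$ close enough to $(g_*,w_*)$, then
  $\abs{g^{(j+1)}-z}\le\abs{z}/2$ on the segment from $w$ to $\tilde w$. By
  Cauchy's estimates,
  \[
    \frac{\abs{z}}2\abs{w-\tilde w}\le\abs{g^{(j)}(\tilde w)}
    =\abs{g^{(j)}(\tilde w)-\tilde g^{(j)}(\tilde w)}=O(\norm{g-\tilde g}).
  \]
  So $Z_j$ is locally the graph of a Lipschitz map on a subset of $\mathcal{G}$.
  Countably many such graphs cover each $Z_j$, and Lipschitz maps do not increase
  Hausdorff dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension}]
  Suppose that $\dim_H\overline S>\alpha$. By Frostman's lemma
  \cite[Theorem 8.8]{Mattila}, there are $\alpha'>\alpha$ and a probability
  measure $\nu$ on $\overline S$ which gives each disc of radius $\delta$ mass
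  $O(\delta^{\alpha'})$. Thus $\nu$ vanishes on every compact set of dimension at
  most $\alpha$. Choose probability measures $\nu_n$, each supported on a finite
  subset of $S$, which converge weakly to $\nu$. Choose $\eta\in(0,1/2)$ so small
  that
  \[
    \beta=\eta\log(e/\eta)+\eta\lceil\log(C_0+1)\rceil<1-\sigma.
  \]
  Let $B_{n,k}$ be the set of $w$ in the support of $\nu_n$ such that
  $\abs{g(w)}<1/n$ for some $g\in\mathcal{G}_k$.

  We claim that for some $n$ we have $\nu_n(B_{n,k})\le\eta$ for all $k$.
  Otherwise choose $k_n$ with $\nu_n(B_{n,k_n})>\eta$, and pass to a subsequence
  along which $\mathcal{G}_{k_n}$ converges to a compact set $\mathcal{G}$. Every
  accumulation point of a sequence of points $w_n\in B_{n,k_n}$ lies in
  $Z(\mathcal{G})$. Hence each closed neighborhood of $Z(\mathcal{G})$ eventually
  contains $B_{n,k_n}$, and by weak convergence it has $\nu$-measure at least
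  $\eta$. This gives $\nu(Z(\mathcal{G}))\ge\eta$, contrary to Proposition
  \ref{zeros}.

  Fix such an $n$, and call $k$ \emph{bad for $w$} if $w\in B_{n,k}$. By
  averaging, for each $m$ there is a point in the support of $\nu_n$ for which at
  most $\eta m$ of the numbers $1,\dots,m$ are bad. The support is finite, so one
  point $w\in S$ has this property for infinitely many $m$. Take $\Psi$ and $c$
  from Proposition \ref{decode} for this point, and choose $c_1\in\N$ with
  $c\,2^{-c_1}<1/n$.

  For any large such $m$ we compute a late stage from $Y_m(w)$ and some advice.
  Start with $s=0$, and perform rounds $k=1,\dots,m-c_1$. Round $k$ begins with
  $k(s)\ge k$ and ends with $k(s)\ge k+1$.

  If $k$ is not bad for $w$, replace $s$ by $s'=\Psi(Y_m(w),s)$. The equality
  $k(s')=k$ would give $\abs{g_{s'}(w)}\le c\,2^{k-m}<1/n$ and make $k$ bad. Hence
  $k(s')\ge k+1$.

  If $k$ is bad for $w$, the advice supplies the number of $i>s$ with
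  $\abs{p_i}=k$. This number is either $0$ or $b_0(s)$, and so is at most $C_0$.
  Increase $s$ until all these programs have appeared.

  There are at most $(e/\eta)^{\eta m}$ subsets of $\{1,\dots,m\}$ with at most
  $\eta m$ elements. Thus the set of bad numbers and the counts attached to them
  can be described in $\beta m+O(\log m)$ bits. For the final stage $s$,
  Proposition \ref{count} (a) gives
  \[
    m-c_1\le k(s)\le H(Y_m(w))+\beta m+O(\log m).
  \]
  Therefore $\rho_U(w)\ge1-\beta>\sigma$, although $w\in S$. This contradiction
  shows that $\dim_H\overline S\le\alpha$. Letting $\alpha$ decrease to $D(r)$
  completes the proof.
\end{proof}

\end{document}
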